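\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage,cite,dsfont}

\def\Tmin{T_{\rm min}}
\def\Tmax{T_{\rm max}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newenvironment{proof}{\par\noindent{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}

\begin{document}

\title{A short proof of the $L_1/\ell_1$-gain theorem for linear positive impulsive systems with application to the interval observation of linear impulsive and switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short and self-contained proof is given of Briat's theorem on the asymptotic stability and the hybrid $L_1/\ell_1$-gain of linear positive impulsive systems under a range dwell-time constraint. The hypotheses make one scalar function of time nonincreasing, and both conclusions are read from its values at the impulse times. No state-transition matrix, auxiliary stability theorem or convergence result for the forced system is required. The argument also yields the minimum dwell-time theorem and the design conditions for interval observers of impulsive and switched systems. A few corrections to the original statements are justified by examples.
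\end{abstract}

\section{Introduction}

Interval observers \cite{Gouze:00} enclose the state of a perturbed system between two computable trajectories. Their errors are usually made to obey positive dynamics, for which linear storage functions and the $L_1$-gain are well suited; see e.g.\ \cite{Haddad:02,Ebihara:11,Briat:13}. For positive impulsive systems, clock-dependent stability conditions were obtained in \cite{Briat:17} and applied to observation in \cite{BK:17}. Briat \cite[Theorem 5]{Briat:18a} then showed that four linear inequalities guarantee both asymptotic stability under range dwell-time and a bound on the hybrid $L_1/\ell_1$-gain. This is the main theorem of \cite{Briat:18a}, whose other performance and design results are variants or consequences of it. Later works treat uncertain and delay systems \cite{Briat:18b}, exact conditions for a fixed impulse sequence \cite{Briat:20}, matrix-valued systems \cite{Briat:26} and stability in Banach spaces \cite{BFP:26}.

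The proof in \cite{Briat:18a} has four ingredients:
\begin{enumerate}[(i)]
\item the conversion of the hypotheses into an inequality on the inverse of the state-transition matrix;
\item a discrete-time stability criterion, adapted from \cite{Briat:17}, which is applied to that inequality;
\item the facts, inferred from stability, that $L_1/\ell_1$ inputs produce a state that tends to zero and whose samples are summable;
\item a dissipation inequality, summed over the infinite horizon with the help of (iii).
\end{enumerate}
The proof of the extension \cite[Theorem 6]{Briat:18b} likewise appeals to stability and to the convergence of the forced state.

The objective of this paper is to show that (i), (ii) and (iii) can all be removed by reversing the order of the argument. Over a finite horizon, the terminal storage has a favorable sign and can be discarded, whether or not it tends to zero. This gives the gain before anything is known about stability. The same inequality bounds the sum of the sampled states, and stability follows at once. The resulting proof covers initial conditions and inputs of arbitrary sign. Avoiding (i) also closes a gap, since that conversion is not always possible (Example \ref{ex:gap}).

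The tools that remain are not new. The storage function and the computation of its variations are those of \cite{Briat:18a}, and it was noted in \cite{Briat:17} that a clock-dependent weight need only be assumed positive at one endpoint. Discarding a nonnegative storage is standard in dissipativity theory \cite{Willems:72}. Inferring stability from summability goes back to Datko \cite{Datko:70}; the closest impulsive version is \cite[Lemma 3.4 and Corollary 3.6]{BFP:26}, where the state is bounded between impulses in the same way as below. Our contribution is to combine these ideas so that the separate stability analysis disappears. None of these works is invoked in the proofs.

\medskip
\noindent\textbf{Notations.} Inequalities between vectors or matrices are entrywise, and so is the absolute value $|v|$. We write $\one$ for a vector of ones, $\|v\|:=\one^T|v|$, and $\|\cdot\|$ also for the induced matrix norm. For signals, $\|f\|_{L_1}:=\int_0^\infty\|f(s)\|\,{\rm d}s$ and $\|g\|_{\ell_1}:=\sum_{k\ge1}\|g(k)\|$. For a diagonal matrix, $X\succ0$ means that the diagonal is positive. A Metzler matrix has no negative entry off its diagonal.

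\medskip
\noindent\textbf{Outline.} Section \ref{sec:pos} contains the main result, Theorem \ref{th:range}, and its minimum dwell-time variant. Interval observers are deduced for impulsive systems in Section \ref{sec:obs} and for switched systems in Section \ref{sec:sw}. No proof depends on the remarks or the examples.

\section{$L_1/\ell_1$-to-$L_1/\ell_1$ analysis of linear positive impulsive systems}\label{sec:pos}

Let $0=t_0<t_1<\cdots$ tend to infinity and put $T_k:=t_{k+1}-t_k$. For $t\in(t_k,t_{k+1}]$, the timer is $\tau:=t-t_k$. We study the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=A(\tau)x(t)+E_c(\tau)w_c(t), &\quad z_c(t)&=C_cx(t)+F_cw_c(t),\\
x(t_k^+)&=Jx(t_k)+E_dw_d(k), & z_d(k)&=C_dx(t_k)+F_dw_d(k),\quad k\ge1,
\end{aligned}
\end{equation}
where $x(0)=x(0^+)=x_0\in\mathbb{R}^n$ and the functions $A(\cdot)$, $E_c(\cdot)$ are continuous. Solutions are left-continuous, and absolutely continuous between impulses.

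\begin{define}\label{def:all}
Given a family of admissible impulse sequences, the system \eqref{eq:sys}
\begin{enumerate}[(a)]
\item is internally positive if nonnegative $x_0,w_c,w_d$ always produce nonnegative $x,z_c,z_d$;
\item is asymptotically stable if there is a constant $K$ such that all solutions with zero inputs satisfy $\|x(t)\|\le K\|x_0\|$ and tend to zero;
\item has hybrid $L_1/\ell_1$-gain at most $\gamma$ if there is an increasing unbounded function $v$ with $v(0)=0$ such that all solutions with $w_c\in L_1$ and $w_d\in\ell_1$ satisfy
\begin{equation}\label{eq:gain}
\|z_c\|_{L_1}+\|z_d\|_{\ell_1}\le\gamma\left(\|w_c\|_{L_1}+\|w_d\|_{\ell_1}\right)+v(\|x_0\|).
\end{equation}
\end{enumerate}
\end{define}

The usual positivity test is recalled next. It is not needed before Section \ref{sec:obs}.

\begin{proposition}\label{prop:pos}
If $A(\tau)$ is Metzler and all the other matrices in \eqref{eq:sys} are nonnegative for every value of the timer, then the system is internally positive.
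\end{proposition}
\begin{proof}
On a given flow interval, choose $a$ with $A(\tau)+aI\ge0$. Then $e^{a\tau}x$ solves a linear equation with nonnegative coefficients and forcing, so its Picard iterates from a nonnegative initial value are nonnegative. The jump and output maps preserve nonnegativity.
\end{proof}

\subsection{Stability and performance under range dwell-time}

The following result is \cite[Theorem 5]{Briat:18a}, with the assumption $\zeta(0)>0$ weakened to $\zeta(0)\ge0$.

\begin{theorem}\label{th:range}
Let the system \eqref{eq:sys} be internally positive and let $0<\Tmin\le\Tmax<\infty$. Suppose that a differentiable function $\zeta:[0,\Tmax]\to\mathbb{R}^n$ with $\zeta(0)\ge0$ and scalars $\eps,\gamma>0$ satisfy
\begin{equation}\label{eq:cond}
\begin{aligned}
r_1(\tau)&:=\dot\zeta(\tau)^T+\zeta(\tau)^TA(\tau)+\one^TC_c&&\le0,\\
r_2(\tau)&:=\zeta(\tau)^TE_c(\tau)+\one^TF_c-\gamma\one^T&&\le0,\\
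r_3(\theta)&:=\zeta(0)^TJ-\zeta(\theta)^T+\one^TC_d+\eps\one^T&&\le0,\\
r_4&:=\zeta(0)^TE_d+\one^TF_d-\gamma\one^T&&\le0
\end{aligned}
\end{equation}
for $\tau\in[0,\Tmax]$ and $\theta\in[\Tmin,\Tmax]$. If $T_k\in[\Tmin,\Tmax]$ for all $k$, then
\begin{equation}\label{eq:main}
\eps\sum_{k\ge1}\|x(t_k)\|+\|z_c\|_{L_1}+\|z_d\|_{\ell_1}\le\zeta(0)^T|x_0|+\gamma\left(\|w_c\|_{L_1}+\|w_d\|_{\ell_1}\right)
\end{equation}
for all $x_0\in\mathbb{R}^n$, $w_c\in L_1$ and $w_d\in\ell_1$. Under this range dwell-time constraint, the system is asymptotically stable and has hybrid $L_1/\ell_1$-gain at most $\gamma$.
\end{theorem}

\begin{proof}
Write $d=(x_0,w_c,w_d)$. Since $|d|\pm d\ge0$, linearity and positivity show that the response to $|d|$ dominates the absolute value of the response to $d$. We may therefore assume that all the signals are nonnegative. Put
\begin{equation}\label{eq:W}
\begin{aligned}
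W(t):=\zeta(\tau)^Tx(t)&+\int_0^t\left[\one^Tz_c(s)-\gamma\one^Tw_c(s)\right]{\rm d}s\\
&+\sum_{0<t_k<t}\left[\eps\one^Tx(t_k)+\one^Tz_d(k)-\gamma\one^Tw_d(k)\right].
\end{aligned}
\end{equation}
This function is nonincreasing,\footnote{We use that $\zeta$, and hence $W$ between impulses, is absolutely continuous. This is clear when $\zeta$ is $C^1$. In general, $r_1\le0$ gives $\dot\zeta_i\le b$ for a constant $b$, so $b\tau-\zeta_i(\tau)$ is monotone and $\dot\zeta_i$ is integrable. A function that is differentiable at every point of a compact interval, with integrable derivative, is absolutely continuous \cite[Theorem 7.21]{Rudin:87}.} because substituting \eqref{eq:sys} gives
\begin{align*}
\dot W(t)&=r_1(\tau)x(t)+r_2(\tau)w_c(t)\le0\quad\text{almost everywhere},\\
W(t_k^+)-W(t_k)&=r_3(T_{k-1})x(t_k)+r_4w_d(k)\le0.
\end{align*}
Hence $W(t_m^+)\le W(0^+)=\zeta(0)^Tx_0$ for every $m$. Discard the nonnegative term $\zeta(0)^Tx(t_m^+)$, move the inputs to the right-hand side and let $m\to\infty$. This proves \eqref{eq:main}, and with it the gain bound.

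For zero inputs, \eqref{eq:main} shows that $\|x(t_k)\|$, $k\ge1$, is at most $\zeta(0)^T|x_0|/\eps$ and tends to zero. On $(t_k,t_{k+1}]$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:G}
\|x(t)\|\le G\|x(t_k^+)\|
\end{equation}
with $G=\exp(\Tmax\max_{[0,\Tmax]}\|A\|)$. Since $x(0^+)=x_0$ and $x(t_k^+)=Jx(t_k)$ for $k\ge1$, the system is asymptotically stable.
\end{proof}

\begin{remark}[Uniform decay]
Take zero inputs and put $R_k:=\sum_{j\ge k}\|x(t_j)\|$ and $c:=\|\zeta(0)\|\,\|J\|/\eps$. Applying \eqref{eq:main} to the solution restarted at $t_k^+$, $k\ge1$, gives $R_{k+1}\le c\|x(t_k)\|=c(R_k-R_{k+1})$, that is, $R_{k+1}\le\frac{c}{1+c}R_k$. By \eqref{eq:G} and $t_k\le k\Tmax$, the decay is thus exponential, uniformly over the admissible impulse sequences.
\end{remark}

\begin{remark}[Strictness]
In \cite[Definition 3]{Briat:18a}, the inequality \eqref{eq:gain} is printed as a strict one. It cannot be strict for all data, as it would read $0<0$ for the zero solution. Equality also holds for every scalar $w_c$ when $E_c=0$, $F_c=\gamma$, $x_0=0$ and $w_d=0$. With $v(s)=(1+\|\zeta(0)\|)s$, the estimate \eqref{eq:main} does give the strict form as soon as $x(t_k)\ne0$ for some $k\ge0$.
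\end{remark}

\begin{example}\label{ex:gap}
Ingredient (i) is the claim in \cite[Theorem 4]{Briat:18a} that, when $\zeta(0)>0$, the conditions $r_1,r_3\le0$ yield a vector $\lambda>0$ with $\lambda^T(J-\Phi(\theta)^{-1})<0$ on $[\Tmin,\Tmax]$, where $\Phi$ is the fundamental matrix of the flow. Take
\[
A=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\quad J=\begin{bmatrix}0&1/2\\0&0\end{bmatrix},\quad[\Tmin,\Tmax]=[1,6],
\]
and let the other matrices be zero. Then \eqref{eq:cond} holds with $\zeta\equiv\one$ and $\eps=1/2$. However,
\[
\lambda^T(J-e^{-A\theta})=\begin{bmatrix}e^\theta(\theta\lambda_2-\lambda_1)&\ \lambda_1/2-e^\theta\lambda_2\end{bmatrix},
\]
and negativity at $\theta=6$ and $\theta=1$ would require $6\lambda_2<\lambda_1<2e\lambda_2$, which is impossible. Theorem \ref{th:range} therefore applies to systems for which the intermediate inequality has no solution.
\end{example}

\subsection{Stability and performance under minimum dwell-time}

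We turn to \cite[Theorem 7]{Briat:18a}. The term $\one^TC_c$ of \eqref{eq:tail} is misprinted there as $\zeta(\bar T)^TE_c(\bar T)$, which in general has the wrong dimension. The form below agrees with \cite[Theorem 7]{Briat:18b}.

\begin{theorem}\label{th:min}
Let the system \eqref{eq:sys} be internally positive, with $A(\cdot)$ and $E_c(\cdot)$ constant on $[\bar T,\infty)$ for some $\bar T>0$. Suppose that a differentiable function $\zeta:[0,\bar T]\to\mathbb{R}^n$ with $\zeta(\bar T)>0$ and scalars $\eps,\gamma>0$ satisfy \eqref{eq:cond} for $\tau\in[0,\bar T]$ and $\theta=\bar T$, as well as
\begin{equation}\label{eq:tail}
\zeta(\bar T)^TA(\bar T)+\one^TC_c+\eps\one^T\le0.
\end{equation}
Then all the conclusions of Theorem \ref{th:range} hold under the minimum dwell-time constraint $T_k\ge\bar T$.
\end{theorem}
\begin{proof}
As before, we may take all the signals nonnegative. Set $\zeta(\tau):=\zeta(\bar T)$ for $\tau>\bar T$. Then \eqref{eq:cond} holds for all $\tau\ne\bar T$ and all $\theta\ge\bar T$, so $W$ is nonincreasing. Discarding $\zeta(\bar T)^Tx(t_m)\ge0$ from $W(t_m)\le W(0^+)$ and letting $m\to\infty$ gives \eqref{eq:main}.

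For zero inputs, \eqref{eq:tail} makes $\zeta(\bar T)^Tx$ nonincreasing while $\tau\ge\bar T$. Thus \eqref{eq:G} holds with $G=\exp(\bar T\max\|A\|)\max_{i,j}\zeta_i(\bar T)/\zeta_j(\bar T)$, and stability follows as in Theorem \ref{th:range}.
\end{proof}

\section{$L_1/\ell_1$-to-$L_1/\ell_1$ interval observers for linear impulsive systems}\label{sec:obs}

The plant is now of the form \eqref{eq:sys} with constant matrices of arbitrary signs. Its outputs are measured and are denoted by $y_c,y_d$. Bounds $w_c^-\le w_c\le w_c^+$, $w_d^-\le w_d\le w_d^+$ and $x_0^-\le x_0\le x_0^+$ are known.

\subsection{The interval observer}

For $\bullet\in\{-,+\}$, the observer of \cite{Briat:18a} starts from $x_0^\bullet$ and obeys
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot x^\bullet&=Ax^\bullet+E_cw_c^\bullet+L_c(\tau)\left(y_c-C_cx^\bullet-F_cw_c^\bullet\right),\\
x^\bullet(t_k^+)&=Jx^\bullet(t_k)+E_dw_d^\bullet(k)+L_d\left(y_d(k)-C_dx^\bullet(t_k)-F_dw_d^\bullet(k)\right).
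\end{aligned}
\end{equation}
For either sign, $e:=\pm(x^\pm-x)$, $\delta_c:=\pm(w_c^\pm-w_c)$ and $\delta_d:=\pm(w_d^\pm-w_d)$ satisfy
\begin{equation}\label{eq:err}
\begin{aligned}
\dot e&=(A-L_c(\tau)C_c)e+(E_c-L_c(\tau)F_c)\delta_c,&\quad z_c&:=M_ce,\\
e(t_k^+)&=(J-L_dC_d)e(t_k)+(E_d-L_dF_d)\delta_d(k),& z_d(k)&:=M_de(t_k),
\end{aligned}
\end{equation}
where $M_c,M_d\ge0$ are given $n\times n$ weights.

\begin{problem}\label{pb}
Choose $L_c(\cdot)$ and $L_d$ so that, under the dwell-time constraint considered,
\begin{enumerate}[(a)]
\item the matrices of \eqref{eq:err} meet the sign conditions of Proposition \ref{prop:pos}, whence $x^-\le x\le x^+$;
\item the system \eqref{eq:err} is asymptotically stable;
\item its hybrid $L_1/\ell_1$-gain is at most $\gamma$.
\end{enumerate}
\end{problem}

The decision variables are a differentiable function $X(\cdot)$ with nonsingular diagonal values, a continuous function $U_c(\cdot)$ and a matrix $U_d$. They determine the gains
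\begin{equation}\label{eq:L}
L_c(\tau)=X(\tau)^{-1}U_c(\tau),\qquad L_d=X(0)^{-1}U_d.
\end{equation}
Nonsingularity and continuity are tacit in \cite{Briat:18a}, where \eqref{eq:L} is required to define a system of the class \eqref{eq:sys}; see also Example \ref{ex:sing}. We abbreviate
\begin{align*}
N_c(\tau)&:=X(\tau)A-U_c(\tau)C_c,& N_d&:=X(0)J-U_dC_d,\\
P_c(\tau)&:=X(\tau)E_c-U_c(\tau)F_c,& P_d&:=X(0)E_d-U_dF_d.
\end{align*}

\subsection{Range dwell-time result}

The design result \cite[Theorem 11]{Briat:18a} follows from Theorem \ref{th:range} by the change of variables used in that paper.

\begin{theorem}\label{th:obsrange}
Let $X,U_c$ be defined on $[0,\Tmax]$ with $X(0)\succ0$. Suppose that, for some $\eps,\alpha,\gamma>0$,
\begin{equation}\label{eq:signs}
N_c(\tau)+\alpha I\ge0,\quad P_c(\tau)\ge0,\quad N_d\ge0,\quad P_d\ge0
\end{equation}
and
\begin{equation}\label{eq:design}
\begin{aligned}
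\one^T[\dot X(\tau)+N_c(\tau)+M_c]&\le0,&\qquad\one^TP_c(\tau)&\le\gamma\one^T,\\
\one^T[N_d-X(\theta)+M_d+\eps I]&\le0,&\one^TP_d&\le\gamma\one^T
\end{aligned}
\end{equation}
for $\tau\in[0,\Tmax]$ and $\theta\in[\Tmin,\Tmax]$. Then the gains \eqref{eq:L} solve Problem \ref{pb} under range dwell-time $[\Tmin,\Tmax]$.
\end{theorem}
\begin{proof}
The diagonal entries of $X$ are continuous and never vanish, so $X(\tau)\succ0$ throughout. The flow and jump matrices of \eqref{eq:err} are $X^{-1}N_c$, $X^{-1}P_c$, $X(0)^{-1}N_d$ and $X(0)^{-1}P_d$, so \eqref{eq:signs} gives (a). For $\zeta:=X\one$ we have $\zeta^TX^{-1}=\one^T$, and \eqref{eq:design} is exactly \eqref{eq:cond} for the system \eqref{eq:err}. Theorem \ref{th:range} gives (b) and (c).
\end{proof}

\subsection{Minimum dwell-time result}

\begin{theorem}\label{th:obsmin}
Let $X,U_c$ be defined on $[0,\bar T]$ with $X(\bar T)\succ0$. Suppose that, for some $\eps,\alpha,\gamma>0$, the conditions \eqref{eq:signs}--\eqref{eq:design} hold for $\tau\in[0,\bar T]$ and $\theta=\bar T$, and that
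\[
\one^T[N_c(\bar T)+M_c+\eps I]\le0.
\]
Then the gains \eqref{eq:L}, with $L_c(\tau):=L_c(\bar T)$ for $\tau>\bar T$, solve Problem \ref{pb} under minimum dwell-time $\bar T$.
\end{theorem}
\begin{proof}
As above, $X(\tau)\succ0$, property (a) holds, and $\zeta:=X\one$ satisfies \eqref{eq:cond} for \eqref{eq:err}. The additional inequality is \eqref{eq:tail}, so Theorem \ref{th:min} applies.
\end{proof}

\begin{remark}
This corrects \cite[Theorem 13]{Briat:18a} in two places. First, $X(\bar T)$ is printed there instead of $X(0)$ in $L_d$ and in the last two conditions of \eqref{eq:signs}; see Example \ref{ex:Ld}. Second, $M_c$ and $M_d$ are omitted, so that $\gamma$ is unrelated to the weighted errors. Including them does not affect feasibility. Indeed, a solution of the conditions without weights gives one with weights on replacing $(X,U_c,U_d)$ by $c(e^{-\eta\tau}X,e^{-\eta\tau}U_c,U_d)$, with $\eta>0$ small and then $c,\alpha,\gamma$ large. The observer gains are unchanged.
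\end{remark}

\subsection{Examples}

In both examples, $E_c,E_d,F_c,F_d$ are zero, $\eps=1$ and $\alpha$ is large.

\begin{example}[Range dwell-time]\label{ex:sing}
Without the nonsingularity of $X(\tau)$, even the existence of an observer may fail. Let $\Tmin=\Tmax=1$, $A=\diag(1,0)$, $C_c=[1\ \ {-1}]$, $C_d=0$ and $J=M_c=M_d=I$. Take $X=\diag(\chi_1,\chi_2)$, $U_c=\col(c-\dot\chi_2-1,\,-c)$ and $U_d=0$, where $c$ is a large constant and
\[
\chi_1=1-46\tau+48\tau^2,\qquad\chi_2=1+43\tau-25\tau^2-16\tau^3.
\]
Since $X(0)=I$, $X(1)=3I$ and $\dot\chi_1+\dot\chi_2+\chi_1=-2$, the conditions \eqref{eq:signs}--\eqref{eq:design} hold. Yet, for any gains, the jumps leave $e$ unchanged and $(A-L_cC_c)\one=\col(1,0)\ge0$. If $A-L_cC_c$ is Metzler and $e(0)=\one$, Proposition \ref{prop:pos} applied to $e-\one$ gives $e(t)\ge\one$ for all $t$.
\end{example}

\begin{example}[Minimum dwell-time]\label{ex:Ld}
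Let $n=1$, $A=-1$, $J=10$, $C_c=0$, $C_d=1$ and $\bar T=1$. The printed conditions of \cite[Theorem 13]{Briat:18a} hold with $X(\tau)=e^\tau$, $U_c=0$ and $U_d=10$. For $T_k\equiv1$, the gain $L_d=X(\bar T)^{-1}U_d$ multiplies the error by $10(1-e^{-1})e^{-1}>2$ in each period. The gain \eqref{eq:L} cancels it at the first impulse.
\end{example}

\section{$L_1$-to-$L_1$ interval observers for linear switched systems}\label{sec:sw}

Consider the plant $\dot x=A_\sigma x+E_\sigma w$, $y=C_\sigma x+F_\sigma w$, whose mode $\sigma(t)$ belongs to a finite set and changes at the times $t_k$, $k\ge1$. The observer is the first line of \eqref{eq:obs} with the matrices of the active mode and a gain $L_\sigma(\tau)$. Its errors are continuous and satisfy
\begin{equation}\label{eq:errsw}
\dot e=(A_\sigma-L_\sigma(\tau)C_\sigma)e+(E_\sigma-L_\sigma(\tau)F_\sigma)\delta,\qquad z_c:=Me,
\end{equation}
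where $M\ge0$ is an $n\times n$ weight. The function $W$ can be used directly, without the lifting to a larger impulsive system performed in \cite[Section 4]{Briat:18a}.

\begin{theorem}\label{th:sw}
For each mode $i$, let $X_i,U_i$ be functions on $[0,\bar T]$ of the same kind as $X,U_c$, with $X_i(\bar T)\succ0$. Put $N_i:=X_iA_i-U_iC_i$ and $P_i:=X_iE_i-U_iF_i$. Suppose that, for some $\eps,\alpha,\gamma>0$,
\begin{equation}\label{eq:sw}
\begin{aligned}
N_i(\tau)+\alpha I&\ge0,&P_i(\tau)&\ge0,\\
\one^T[\dot X_i(\tau)+N_i(\tau)+M]&\le0,&\one^TP_i(\tau)&\le\gamma\one^T,\\
\one^T[N_i(\bar T)+M+\eps I]&\le0,&\qquad\one^T[X_i(0)-X_j(\bar T)+\eps I]&\le0
\end{aligned}
\end{equation}
for $\tau\in[0,\bar T]$, all $i$ and all $j\ne i$. Let $L_i:=X_i^{-1}U_i$, held constant for $\tau\ge\bar T$. Then, under minimum dwell-time $\bar T$, the system \eqref{eq:errsw} is internally positive, is asymptotically stable and has $L_1$-gain at most $\gamma$.
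\end{theorem}
\begin{proof}
As in Theorem \ref{th:obsrange}, every mode meets the sign conditions of Proposition \ref{prop:pos}. The system is thus positive and we may take all the signals nonnegative. Let $\zeta_i(\tau):=X_i(\min\{\tau,\bar T\})\one$, and define $W$ by \eqref{eq:W} with $\zeta_\sigma,e,\delta$ in place of $\zeta,x,w_c$ and with $z_d=w_d=0$. By \eqref{eq:sw}, $\dot W\le0$ almost everywhere, and a switch from $j$ to $i$ changes $W$ by $[\zeta_i(0)-\zeta_j(\bar T)+\eps\one]^Te(t_k)\le0$. The proof now ends as that of Theorem \ref{th:min}, the constants being maximized over the modes.
\end{proof}

\begin{example}
The last condition in \eqref{eq:sw} is printed in \cite{Briat:18a} with the opposite difference $X_j(\bar T)-X_i(0)$, and that version does not imply stability. Take $\bar T=\eps=1$, $M=I$, zero $C_i,E_i,F_i,U_i$, and
\[
A_1=A_2^T=\begin{bmatrix}-1&3\\0&-1\end{bmatrix},\quad X_1=(5-4\tau)\diag(2,8),\quad X_2=(5-4\tau)\diag(8,2).
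\]
The printed conditions hold for large $\alpha$. However, the nonnegative matrix $e^{A_1}e^{A_2}$ has the diagonal entry $10e^{-2}>1$, so switching at the integer times is destabilizing.
\end{example}

\section{Future works}

It would be of interest to carry the finite-horizon argument over to the uncertain systems of \cite{Briat:18b}, where uncertainties with memory also enter the bound \eqref{eq:G}. Example \ref{ex:gap} further raises the question of which discrete-time condition is exactly equivalent to the clock-dependent range dwell-time inequalities.

\begin{thebibliography}{99}

\bibitem{Gouze:00}
J.~L. Gouz\'e, A.~Rapaport, and M.~Z. Hadj-Sadok, ``Interval observers for uncertain biological systems,'' \emph{Ecological Modelling}, vol.~133, pp.~45--56, 2000.

\bibitem{Haddad:02}
W.~M. Haddad, V.~Chellaboina, and S.~G. Nersesov, ``Hybrid nonnegative and compartmental dynamical systems,'' \emph{Mathematical Problems in Engineering}, vol.~8, pp.~493--515, 2002.

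\bibitem{Ebihara:11}
Y.~Ebihara, D.~Peaucelle, and D.~Arzelier, ``$L_1$ gain analysis of linear positive systems and its applications,'' in \emph{50th IEEE Conference on Decision and Control}, 2011, pp.~4029--4034.

\bibitem{Briat:13}
C.~Briat, ``Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$- and $L_\infty$-gains characterizations,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~23(17), pp.~1932--1954, 2013.

\bibitem{Briat:17}
C.~Briat, ``Dwell-time stability and stabilization conditions for linear positive impulsive and switched systems,'' \emph{Nonlinear Analysis: Hybrid Systems}, vol.~24, pp.~198--226, 2017.

\bibitem{BK:17}
C.~Briat and M.~Khammash, ``Simple interval observers for linear impulsive systems with applications to sampled-data and switched systems,'' in \emph{20th IFAC World Congress}, 2017; arXiv:1703.03950.

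\bibitem{Briat:18a}
C.~Briat, ``$L_1/\ell_1$-to-$L_1/\ell_1$ analysis of linear positive impulsive systems with application to the $L_1/\ell_1$-to-$L_1/\ell_1$ interval observation of linear impulsive and switched systems,'' arXiv:1801.03789, 2018. Statement numbers and corrections refer to the arXiv text.

\bibitem{Briat:18b}
C.~Briat, ``Stability and $L_1/\ell_1$-to-$L_1/\ell_1$ performance analysis of uncertain impulsive linear positive systems with applications to the interval observation of impulsive and switched systems with constant delays,'' arXiv:1802.00346, 2018.

\bibitem{Briat:20}
C.~Briat, ``Hybrid $L_\infty\times\ell_\infty$-performance analysis and control of linear time-varying impulsive and switched positive systems,'' arXiv:2005.01771, 2020.

\bibitem{Briat:26}
C.~Briat, ``Optimal control and dissipativity of linear Hermitian matrix-valued dynamical systems,'' arXiv:2606.08856, 2026.

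\bibitem{BFP:26}
C.~Briat, F.~Ferrante, and C.~Prieur, ``Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions,'' arXiv:2607.17260, 2026.

\bibitem{Willems:72}
J.~C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, pp.~321--351, 1972.

\bibitem{Datko:70}
R.~Datko, ``Extending a theorem of A.~M. Liapunov to Hilbert space,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~32, pp.~610--616, 1970.

\bibitem{Rudin:87}
W.~Rudin, \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.

\end{thebibliography}

\end{document}
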